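# NO SYMMETRIC LOSS-BASED OBJECTIVE ESCAPES THE LEARNING-RATE DILEMMA IN CLUSTERED FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In clustered federated learning (CFL), a server trains several models and each client supports those that fit it best. Under a small learning rate, a wrong partition can persist forever. This *learning-rate dilemma* is known from examples for particular assignment rules, which leaves open whether a better objective would remove it. We prove that it would not. Consider any objective that averages a smooth, increasing, label-symmetric function of each client's losses and never weights a worse model above a better one. For every such objective, with $K\ge2$ clusters and $M\ge K$ models, we construct a balanced, smooth, strongly convex instance that has a nondegenerate local minimum whose assignments are independent of the true clusters. All clients in a cluster have exactly the same minimizer. The condition number and aspect ratio are bounded by a fixed polynomial in $M$, so the objective may be tuned to these bounds. We also show that the obstruction needs both label symmetry and heterogeneity within clusters: once either is removed, an explicit objective has no incorrect local minimum.

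## 1 INTRODUCTION

Clustered federated learning serves heterogeneous clients by training one model for each group of similar clients (Ghosh et al., 2020). In its simplest form, the server broadcasts $M$ models, each client weights them according to its own losses, and the server averages the weighted updates. This design needs no client memory and no comparison between clients.

It also depends on initialization. Anonymous (2027) call the mechanism the *learning-rate dilemma*: stable training needs small steps, and small averaged steps cannot undo a wrong partition. They give a four-client example that traps three standard rules. They then leave the simple design and propose `PCR-CFL`, which compares the individual responses of clients to common probe models.

An example does not show that this departure is necessary. One could soften the assignments, upweight poorly served clients, let satisfied clients abstain, add spare models, and tune every choice to the problem. This raises the question: *Is there any loss-based objective for which small steps cannot get trapped?*

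We answer it under the cluster structure of Anonymous (2027), which constrains only the minimizers of the clients. Every label-symmetric objective satisfying mild regularity and ordering conditions has a trap, even for two balanced clusters of radius zero (Theorem 4.3). This is not a consequence of the familiar local minima of $k$-means, because the same class contains an objective with no traps when clients in a cluster have similar risks (Theorem 4.5). Nor are small steps and averaging alone responsible, because giving the models a priority order removes all traps (Theorem 4.6).

## 2 RELATED WORKS

The guarantees for `IFCA` (Ghosh et al., 2020) need a warm start. Werner et al. (2023) and Anonymous (2027) give examples of persistent misassignment. Sinha & Chatterjee (2026) identify a region of initializations where greedy routing permanently starves a model. Each of these results concerns specified rules. Methods that compare individual models or gradients (Vardhan et al., 2024; Kim et al., 2024), including `PCR-CFL`, lie outside the class studied here.

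For mixtures, the population likelihood of two balanced Gaussians has no bad local optimum (Xu et al., 2016). With three well-separated components, both the likelihood (Jin et al., 2016) and the $k$-means objective (Qian et al., 2020) have one. Remedies include power means (Xu & Lange, 2019), entropic transport (Mena, 2026), and spare components with learned weights and random initialization (Zhou et al., 2025). Davis et al. (2021) find bad critical points for a family of losses on linear projections. We know of no earlier result that gives a trap for every objective of our class. In this respect our theorem resembles that of Kleinberg (2002), whose axioms concern the output of clustering rather than its optimization.

Several of our tools are borrowed. Lemma A.1 is the smooth convex interpolation of Taylor et al. (2017), with the local Hessian made explicit. Theorem 4.3 uses the ideas of symmetric criticality (Palais, 1979) and doubling of variables (Crandall et al., 1992). Laplacian arguments against local minima appear in Panigrahy et al. (2018). The priority rule adapts sequential seeding (Gonzalez, 1985).

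## 3 PRELIMINARIES

There are finitely many clients, with weights $p_i>0$ summing to one and risks $f_i:\mathbb R^d\to\mathbb R$. Let $w_i^\star$ minimize $f_i$, and let $R$ be an upper bound on all distances $\|w_i^\star-w_{i'}^\star\|$. The true clusters are $\mathcal C_1^\star,\dots,\mathcal C_K^\star$, with masses $P_j=\sum_{i\in\mathcal C_j^\star}p_i$. The server holds models $\theta=(\theta_1,\dots,\theta_M)$, where $M\ge K\ge2$.

**Assumption 3.1 (Smoothness and Strong Convexity).** Every $f_i$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu$.

**Assumption 3.2 (Calibrated Losses).** Every client has $f_i(w_i^\star)=0$ and evaluates $f_i$ exactly. Its stochastic gradients $\mathbf g_i$ are conditionally unbiased, with variance at most $\sigma^2$.

Calibration tells each client how well it is served. It strengthens our negative result, and it is a real assumption in our two positive results.

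## 4 OUR WORK

Clients that agree on the best model can disagree on which of two imperfect models is better. That disagreement can hold a wrong partition in place.

**Example of a Trap with Clusters of Radius Zero.** For $j,\pi\in\{\pm1\}$, let
$$f_{j,\pi}(z,y)=\tfrac12(z-j)^2+\tfrac12\big(y-\pi(1-jz)\big)^2 .$$
The minimizer is $(j,0)$, so $j$ is the true cluster. Give the clients equal weights and place two models at $\theta_\pm=(0,\pm1)$. Client $(j,\pi)$ has loss $1/2$ at $\theta_\pi$ and $5/2$ at $\theta_{-\pi}$, so it joins $\theta_\pi$. Its gradient there is $(-j,0)$, and these gradients cancel. The configuration is stable, and it groups the clients by $\pi$ instead of $j$.

### 4.1 Loss-Based Objectives

A *rule* is a function $\psi:[0,\infty)^M\to\mathbb R$. It defines an objective and assignment weights by
$$\Phi_\psi(\theta)=\sum_ip_i\,\psi\big(f_i(\theta_1),\dots,f_i(\theta_M)\big),\qquad \omega_{ik}=p_i\,\partial_k\psi\big(f_i(\theta_1),\dots,f_i(\theta_M)\big).$$
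Training follows
$$\theta_k^{t+1}=\theta_k^t-\frac{\eta_t}{\Omega_k}\sum_i\omega_{ik}\,\mathbf g_i(\theta_k^t),\tag{1}$$
where $\Omega_k=1$ for gradient averaging and $\Omega_k=\sum_i\omega_{ik}$ for model averaging.

**Definition 4.1 (Admissible Rule).** A rule $\psi$ is *admissible* if:

1. it is invariant under permutations of its arguments;
2. it is locally Lipschitz on $[0,\infty)^M$ and $C^2$ on $(0,\infty)^M$;
3. $\partial_k\psi(a)\ge\partial_l\psi(a)\ge0$ whenever $a\in(0,\infty)^M$ and $a_k\le a_l$;
4. $\bar\psi(t):=\psi(t,\dots,t)$ is strictly increasing for $t\ge\mu\Delta^2$.

Examples are the soft minimum $-\log\sum_ke^{-\tau a_k}$ of equal-weight EM, the power means $(\sum_ka_k^{-q})^{-1/q}$ of fuzzy $c$-means and $k$-harmonic means, and the product $\prod_ka_k$. The class is closed under sums and under smooth strictly increasing transformations, which covers fairness tilts. The rule of `IFCA` is $\psi=\min$, which is not smooth and is included separately below.

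### 4.2 Theoretical Analysis

**Definition 4.2 (Separation and Correctness).** As in Anonymous (2027), we assume there are centers $c_j^\star$ at mutual distance at least $\Delta$, with $\|w_i^\star-c_j^\star\|\le\epsilon$ for $i\in\mathcal C_j^\star$. A configuration $\theta$ is *correct* if every lowest-loss model of every client is at distance less than $\Delta/4$ from that client's center.

A correct configuration reveals $K$ and the partition. Two clients are in the same cluster exactly when their lowest-loss models are less than $\Delta/2$ apart.

**Theorem 4.3 (The Dilemma Is Universal).** *There is an absolute constant $C_\star$ with the following property. Fix $M\ge K\ge2$, $\mu,\Delta>0$, and*
$$d\ge2M^2,\qquad L\ge M^{C_\star}\mu,\qquad R\ge M^{C_\star}\Delta .$$
*For every admissible $\psi$, and for $\psi=\min$, there is an instance with these parameters, with $\epsilon=0$ and all $P_j=1/K$, and a configuration $\theta^\dagger$ such that:*

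*(a) $\Phi_\psi$ is $C^2$ near $\theta^\dagger$, with $\nabla\Phi_\psi(\theta^\dagger)=0$ and $\nabla^2\Phi_\psi(\theta^\dagger)\succ0$;*

*(b) some center is at distance at least $\Delta$ from every model;*

*(c) in each cluster, the loss vector of a client drawn according to its weight is exchangeable.*

The proof is in Appendix A.2. By (c), lowest-loss assignment with evenly split ties sends a $1/M$ share of every cluster to every model. The order of the quantifiers matters. The rule is chosen after the separation, scale, conditioning, dimension and cluster masses are fixed, and its derivatives may be arbitrarily large.

The difficult case is a rule whose pull decays rapidly with the loss. We then place all models near one cluster, in balance with the pull of the other clusters. Those clusters contribute negative curvature of unknown size. An auxiliary minimization shows that the nearby cluster contributes positive curvature with the same unknown coefficient. We then vary the gradients within that cluster, keeping the loss values at the models fixed, until its curvature dominates in every direction.

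**Corollary 4.4 (Persistence).** *For this instance there are $r,\eta_0,C_0>0$ such that the following holds for any deterministic rates $0\le\eta_t\le\eta_0$ and either form of (1). The probability that some iterate is correct is at most*
$$r^{-2}\Big(\|\theta^0-\theta^\dagger\|^2+C_0\sum_t\sigma^2\eta_t^2\Big).$$

The proof is in Appendix A.3. With exact gradients, an open set of initializations is therefore trapped forever. With noise and the usual rates $c_\eta/(t+t_0)$, initializations near $\theta^\dagger$ are trapped with probability close to one when $t_0$ is large.

The remaining theorems identify the cause. We measure heterogeneity within clusters by
$$G=\max_j\ \max_{i,i'\in\mathcal C_j^\star}\ \max_{\|w-c_j^\star\|\le\Delta}\|\nabla f_i(w)-\nabla f_{i'}(w)\|.$$

**Theorem 4.5 (Heterogeneity Is Needed).** *Let $h=10^{-9}\mu\Delta^2/\kappa$ and $B=48LR^2/h$, and define the admissible rule*
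$$\psi(a)=\prod_k\phi(a_k),\qquad\phi(x)=\frac{\exp\big(-\frac13\tau Bh(1-x/h)_+^3\big)}{1+e^{-\tau(x-h)}}.$$
*Let $\tau$ be large enough in terms of $d,M,\mu,L,\Delta,R$ and $\min_jP_j$. If $\epsilon\le\Delta/8$ and $G\le h/(10\sqrt\kappa R)$, then every local minimum of $\Phi_\psi$ is correct.*

The proof is in Appendix A.4. The conditions on $\epsilon$ and $G$ involve neither $K$ nor $d$. They hold for any $\kappa$ when the risks within each cluster are identical. Quadratics with a common Hessian in each cluster, including Euclidean clustering, have $G\le2L\epsilon$. In general $G\le(L-\mu)\Delta+2L\epsilon$.

**Theorem 4.6 (Symmetry Is Needed).** *Suppose $\Delta\ge40\sqrt\kappa\,\epsilon$, and let $h_1=\mu\Delta^2/200$. Let $\chi$ be nondecreasing and $C^2$, vanish exactly on $(-\infty,h_1]$, and equal one on $[2h_1,\infty)$.*

*(a) For $\tau>4d\kappa^2/h_1$ and $\gamma>0$ small enough in terms of $\tau$ and $\chi$, every local minimum of $\Phi_\psi$ is correct for the rule*
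$$\psi(a)=-\sum_k\gamma^ke^{-\tau a_k}\prod_{l<k}\chi(a_l).$$

*(b) Call client $i$ open for model $k$ if $f_i(\theta_l)>h_1$ for all $l<k$. In each round, let every model with an open client take an exact gradient step of size $\eta\le1/L$ on its lowest-loss open client. From every initialization, the configuration is correct from round*
$$K\Big\lceil\frac2{\mu\eta}\log\frac{40\kappa\bar R}{\Delta}\Big\rceil$$
*onward, where $\bar R=\max\{\kappa R,\ \max_k\|\theta_k^0-w_1^\star\|\}$.*

The proof is in Appendix A.5. Neither part restricts $G$ or the cluster masses, so both apply to the instances of Theorem 4.3.

## 5 CONCLUSION

When only the minimizers of the clients are clustered, no admissible objective avoids the learning-rate dilemma. A descent method that works from every initialization must leave this class, for example by comparing clients, as `PCR-CFL` does, or by ordering its models.

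Theorem 4.3 is a worst-case statement. Its risks need not be quadratic, and the size of the trap depends on the rule. It does not cover learned mixing weights or assignment weights that are not derivatives of an objective. Theorem 4.5 gives no convergence rate. We also leave open whether the condition number in Theorem 4.3 can be made independent of $M$.

## REFERENCES

Anonymous. Breaking the learning-rate dilemma in clustered federated learning. Submitted to *ICLR*, 2027.

M. Crandall, H. Ishii, and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bulletin of the AMS*, 1992.

D. Davis, M. Díaz, and K. Wang. Clustering a mixture of Gaussians with unknown covariance. *arXiv:2110.01602*, 2021.

A. Ghosh, J. Chung, D. Yin, and K. Ramchandran. An efficient framework for clustered federated learning. *NeurIPS*, 2020.

T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 1985.

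C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright, and M. Jordan. Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. *NIPS*, 2016.

H. Kim, H. Kim, and G. de Veciana. Clustered federated learning via gradient-based partitioning. *ICML*, 2024.

J. Kleinberg. An impossibility theorem for clustering. *NIPS*, 2002.

G. Mena. On model-based clustering with entropic optimal transport. *arXiv:2605.03240*, 2026.

R. Palais. The principle of symmetric criticality. *Communications in Mathematical Physics*, 1979.

R. Panigrahy, A. Rahimi, S. Sachdeva, and Q. Zhang. Convergence results for neural networks via electrodynamics. *ITCS*, 2018.

W. Qian, Y. Zhang, and Y. Chen. Structures of spurious local minima in $k$-means. *arXiv:2002.06694*, 2020.

P. Sinha and S. Chatterjee. The dynamics of collapse and recovery in clustered federated learning. *arXiv:2610.28565*, 2026.

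A. Taylor, J. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 2017.

H. Vardhan, A. Ghosh, and A. Mazumdar. An improved federated clustering algorithm with model-based clustering. *TMLR*, 2024.

M. Werner, L. He, M. Jordan, M. Jaggi, and S. P. Karimireddy. Provably personalized and robust federated learning. *TMLR*, 2023.

J. Xu, D. Hsu, and A. Maleki. Global analysis of expectation maximization for mixtures of two Gaussians. *NIPS*, 2016.

J. Xu and K. Lange. Power $k$-means clustering. *ICML*, 2019.

M. Zhou, W. Xu, M. Fazel, and S. S. Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. *arXiv:2506.06584*, 2025.

## A TECHNICAL RESULTS

In A.1 and A.2, $C$ and $1/c$ denote positive numbers bounded by $M^{O(1)}$ and independent of $\psi$ and $\Delta$. They may change between occurrences. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ when both directions hold. We also write $X[\xi]=\xi^\top X\xi$, and $\xi^\perp$ for the projection of $\xi\in\mathbb R^M$ onto $\mathbf 1^\perp$.

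Put $\nu=1-1/M$. A vector $n\ge0$ with coordinate sum $W$ satisfies $\|n^\perp\|\le\sqrt\nu\,W$.

### A.1 Intermediate Results

**Lemma A.1 (Interpolation with high curvature).** *Assign a value $a_x$ and a vector $g_x$ to each point $x$ of a finite set. Suppose that, for all pairs,*
$$\mathcal D(x,x'):=a_{x'}-a_x-\langle g_x,x'-x\rangle\ge c_1\|x-x'\|^2,\qquad\|g_x-g_{x'}\|\le C_1\|x-x'\|.$$
*For every $H>c_1+(C_1+c_1)^2/c_1$, some $c_1$-strongly convex, $H$-smooth function equals $a_x+\langle g_x,w-x\rangle+\frac H2\|w-x\|^2$ near each $x$.*

*Proof.* Subtract the values and gradients of $\frac{c_1}2\|w\|^2$ from the data, and put $H'=H-c_1$. The new data satisfy $\mathcal D(x,x')>\|g_x-g_{x'}\|^2/(2H')$ for $x\ne x'$. Define
$$u_x(g)=\langle g,x\rangle-a_x+\frac{\|g-g_x\|^2}{2H'},\qquad u=\max_xu_x .$$
Since $u$ is $1/H'$-strongly convex, its conjugate $u^*$ is convex and $H'$-smooth. The strict inequality says that $u_x(g_x)>u_{x'}(g_x)$, so $u=u_x$ near $g_x$.

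For $w$ near $x$, the point $g_x+H'(w-x)$ therefore maximizes the concave function $\langle g,w\rangle-u(g)$. Hence $u^*(w)=a_x+\langle g_x,w-x\rangle+\frac{H'}2\|w-x\|^2$. Add back $\frac{c_1}2\|w\|^2$. □

Let $V$ be the space of $M\times M$ matrices with zero row and column sums, with the Frobenius inner product. For a permutation $\pi$ and $y\in\mathbf 1^\perp$, define elements of $V$ by
$$(S_\pi)_{km}=\mathbf 1\{m=\pi(k)\}-1/M,\qquad E_k(y)=(e_k-\mathbf 1/M)\,y^\top .$$
Expectations over $\pi$ are uniform.

**Lemma A.2 (Permutation identities).** *We have $\|S_\pi\|^2=M-1$, $\|E_k(y)\|^2=\nu\|y\|^2$, and $\langle S_\pi,E_k(y)\rangle=y_{\pi(k)}$. For $n\in\mathbb R^M$ and $Y\in V$,*
$$\mathbb E\big[n_{\pi(k)}S_\pi\big]=\frac{E_k(n^\perp)}{M-1},\qquad\mathbb E\langle S_\pi,Y\rangle^2=\frac{\|Y\|^2}{M-1}.$$

*Proof.* The first three identities follow by expansion. Row $k$ of $\mathbb E[n_{\pi(k)}S_\pi]$ is $n^\perp/M$. Its other rows are equal and its columns sum to zero, which determines it. Finally, $\langle S_\pi,Y\rangle=\sum_kY_{k\pi(k)}$. In the expected square, the diagonal terms contribute $\|Y\|^2/M$ and the others contribute $\|Y\|^2/(M(M-1))$. □

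We will use the chain rule in the following form. Suppose a risk has value $a_{\pi(k)}>0$, gradient $g_k$ and Hessian $HI$ at each $\theta_k$. Put $n=\nabla\psi(a)$ and $X=\nabla^2\psi(a)$. By symmetry of $\psi$, this client's term has gradient $n_{\pi(k)}g_k$ in $\theta_k$. Its second derivative along $v=(v_1,\dots,v_M)$ is
$$H\sum_kn_{\pi(k)}\|v_k\|^2+X[\xi],\qquad\text{where }\xi_{\pi(k)}=\langle g_k,v_k\rangle.\tag{2}$$

### A.2 Proof of Theorem 4.3

**Reductions.** We assume that $\bar\psi$ is strictly increasing on $[\Delta^2,\infty)$. We construct risks that are $c$-strongly convex and $C$-smooth, with $c\le1$, in dimension at most $2M^2$. For the stated theorem, apply the construction to $a\mapsto\psi(\mu a/c)$ and multiply the risks by $\mu/c$. In unused coordinates, add $\frac\mu2\|\cdot\|^2$ to every risk. This preserves (a), because every model will have positive total weight.

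Each auxiliary quadratic below is half the squared norm of an affine map whose linear part and its inverse have norm $O(\sqrt M)$. Their Hessians thus lie between $\mu_0I$ and $CI$ for a common $\mu_0\in[c,1]$.

Set
$$\rho=4KM,\qquad D^2=8\rho\Delta^2,\qquad e^{U/2}=40\rho,\qquad t_3=5e^UD^2 .$$
Consider the two pairs $(t_1,t_2)=(\Delta^2,D^2/8)$ and $(5D^2,5\rho D^2)$. Both have $t_2=\rho t_1$. We distinguish cases according to the inequality
$$\bar\psi(t_3)-\bar\psi(t_2)\ge\frac{\bar\psi(t_2)-\bar\psi(t_1)}K.\tag{3}$$

#### Case I: (3) holds for one of the pairs

Put $b=\bar\psi(t_2)-\bar\psi(t_1)>0$, $s_1=\sqrt{2t_1}$, $s_2=\sqrt{2t_2/M}$ and $s_3=\sqrt{2t_3}$. On $[s_1,s_3]\times\mathbf 1^\perp$, define
$$F_m(s,y)=\tfrac M2s^2+\tfrac\nu2\|y\|^2-sy_m,\qquad\Psi(s,y)=\psi(F(s,y))+2bs_1^2/s^2 .$$
By Lemma A.2, $F_{\pi(k)}=\frac12(s^2+\|E_k(y)-sS_\pi\|^2)\ge s^2/2$. If $\|y\|\ge4s$, then $F(s,y)\ge F(s,0)$ coordinatewise. Since $\psi$ is monotone, $\Psi$ attains its minimum.

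We have $\Psi(s_2,0)=\bar\psi(t_2)+b/(2K)$. At $s=s_1$ and $s=s_3$, we have $\Psi\ge\bar\psi(t_2)+b/K$. A minimizer $(s,y)$ is therefore interior.

Let $n,X$ be the gradient and Hessian of $\psi$ at $F(s,y)$, and let $W=\sum_mn_m$. Stationarity gives
$$\nu Wy=sn^\perp,\qquad MsW-\langle n,y\rangle=4bs_1^2/s^3.\tag{4}$$
It follows that $W>0$, $\nu\|y\|^2\le s^2$, and $bs_1^2/s^4\lesssim W$.

Let $\xi$ be the derivative of $F$ along $u=(\dot s,\dot y)$. The second-order condition gives $X[\xi]\ge-CW\|u\|^2$. Moreover,
$$\xi^\perp=-\dot sy-s\dot y,\qquad\operatorname{mean}(\xi)+\frac\nu s\langle y,\xi^\perp\rangle=\Big(Ms-\frac{\nu\|y\|^2}s\Big)\dot s .$$
The last bracket is at least $s$, so $\|u\|\lesssim\|\xi\|/s$. Thus $u\mapsto\xi$ is a bijection onto $\mathbb R^M$, and $X\succeq-CWI/s^2$.

Let $q_1,\dots,q_K\in\mathbb R^K$ be unit vectors forming a centered regular simplex. On $\mathbb R^K\times V$, take the quadratics
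$$f_{j,\pi}(z,Y)=\tfrac12\|z-sq_j\|^2+\tfrac12\big\|Y-(s-\langle z,q_j\rangle)S_\pi\big\|^2 .$$
Put $c_j^\star=(sq_j,0)$ and $\theta_k^\dagger=(0,E_k(y))$, so that $f_{j,\pi}(\theta_k^\dagger)=F_{\pi(k)}$. Apply Lemma A.1, with $c_1=\mu_0/4$, to the values and gradients of $f_{j,\pi}$ at its center and at the models. Use the resulting functions as equally weighted risks.

The $z$-component of $\nabla_{\theta_k}\Phi_\psi$ vanishes because $\sum_jq_j=0$. By Lemma A.2, its $Y$-component is $E_k\big(\frac WMy-\frac s{M-1}n^\perp\big)$, which vanishes by (4). All client gradients at the models have norm at most $Cs$, so (2) gives
$$\nabla^2\Phi_\psi[v]\ge(H/M-C)\,W\|v\|^2 .$$
A large enough $H=M^{O(1)}$ proves (a). Every model is at distance at least $s\ge\Delta$ from every center, which gives (b). Uniformity of $\pi$ gives (c). The distances between centers lie in $[\Delta,C\Delta]$.

The rule $\psi=\min$ satisfies (3) for the first pair. Here $\Psi$ is a minimum of smooth functions, and an active one, with index $m$, is stationary at the minimizer. Thus $\nu y=se_m^\perp$, so $F_m$ is the unique smallest coordinate. The rule is linear near $F(s,y)$, and the argument applies unchanged.

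#### Case II: (3) fails for both pairs

**Step 1: An averaged rule for the distant clusters.** Let $\varpi(u)=2(U-u)/U^2$, a probability density on $[0,U]$, and define
$$\hat\psi(a)=(K-1)\int_0^U\psi(e^ua)\,\varpi(u)\,du .$$
This rule inherits conditions 1–3 of Definition 4.1. We claim that, for $a\in[D^2/8,5D^2]^M$,
$$\langle\nabla\hat\psi(a),a\rangle>0,\qquad\nabla^2\hat\psi(a)[a]\le\langle\nabla\hat\psi(a),a\rangle.\tag{5}$$

Put $\varphi(u)=\psi(e^ua)$ and $J=\varphi(U/2)-\varphi(0)$. Monotonicity gives $\varphi'\ge0$ and
$$\varphi(0)\le\bar\psi(5D^2),\qquad\varphi(U/2)\ge\bar\psi(5\rho D^2),\qquad\varphi(U)\le\bar\psi(t_3).$$
Hence $J>0$, and the failure of (3) for the second pair gives $\varphi(U)-\varphi(0)\le2J$. Since $\varpi\ge1/U$ on $[0,U/2]$, we have $\int\varphi'\varpi\ge J/U>0$. Integration by parts and $U\ge4$ give
$$\int(\varphi''-\varphi')\varpi\le\frac2{U^2}\big(\varphi(U)-\varphi(0)\big)\le\frac JU\le\int\varphi'\varpi .$$
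Multiplying by $K-1$ proves (5).

**Step 2: A balanced configuration.** Let $0<\beta\le1/(2M)$. We fix $\beta$ in Step 3, and no constant depends on it before then. Let $q_2,\dots,q_K$ be the standard basis of $\mathbb R^{K-1}$ minus its mean. On $\mathbb R\times\mathbb R^{K-1}\times V\times V$, with coordinates $(x,z,Y,\hat Y)$, define
$$f_\pi=\tfrac12\big(x^2+\|z\|^2+\|Y-xS_\pi\|^2+\|\hat Y\|^2\big),$$
$$\hat f_{j,\pi}=\tfrac12\big((D-x)^2+\|z-Dq_j\|^2+\|Y-\beta(D-x)S_\pi\|^2+\|\hat Y-\beta(D-x)S_\pi\|^2\big).$$
Their minimizers are $c_1^\star=0$ and $c_j^\star=(D,Dq_j,0,0)$, with mutual distances in $[D,\sqrt2D]$.

Consider models $\theta_k=(s,0,E_k(y),E_k(\hat y))$, where $s\in[0,D/2]$ and $y,\hat y\in\mathbf 1^\perp$. Write
$$\hat s=D-s,\qquad r=y+\hat y,\qquad Q=\tfrac\nu2(\|y\|^2+\|\hat y\|^2),\qquad b=1+2\beta^2(M-1)\le\tfrac98 .$$
Then $f_\pi(\theta_k)=F_{\pi(k)}$ and $\hat f_{j,\pi}(\theta_k)=\hat F_{\pi(k)}$, where
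$$F_m=\tfrac M2s^2+Q-sy_m,\qquad\hat F_m=\tfrac b2\hat s^2+\tfrac12D^2\|q_2\|^2+Q-\beta\hat s\,r_m .$$

Minimize $\Psi=\psi(F)+\hat\psi(\hat F)$ over $(s,y,\hat y)$. If $\|(y,\hat y)\|>2D$, replacing $(y,\hat y)$ by zero lowers all coordinates of $F$ and $\hat F$. So a minimizer with $\|(y,\hat y)\|\le2D$ exists, and there $\hat F\in[D^2/8,5D^2]^M$.

We may also assume that $y$ and $r$ are ordered alike. Indeed, sorting $y$ in the order of $r$, with $r$ fixed, does not increase $Q$, by the rearrangement inequality. By symmetry and monotonicity, it does not increase $\Psi$.

This minimizer has $0<s<D/2$:

- At $s=D/2$, we have $\Psi\ge K\bar\psi(D^2/8)$. But $\Psi(0,0,0)\le\bar\psi(0)+(K-1)\bar\psi(t_3)<K\bar\psi(D^2/8)$, because (3) fails for the first pair.
- At $s=0$, the term $\psi(F)$ has right derivative zero in $s$. If $Q=0$, this follows from the Lipschitz condition. If $Q>0$, it follows from $y\perp\mathbf 1$, since $\nabla\psi(Q\mathbf 1)$ is parallel to $\mathbf 1$. Also $\partial_s\hat F_m=-bD+\beta r_m<0$, so (5) gives $\partial_s\Psi<0$.

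Let $n,X$ be the gradient and Hessian of $\psi$ at $F$, and let $W=\sum_mn_m$. Define $\hat n,\hat X,\hat W$ likewise for $\hat\psi$ at $\hat F$. Stationarity reads
$$\nu(W+\hat W)y=sn^\perp+\beta\hat s\hat n^\perp,\qquad\nu(W+\hat W)\hat y=\beta\hat s\hat n^\perp,\tag{6}$$
$$MsW-b\hat s\hat W=\langle n,y\rangle-\beta\langle\hat n,r\rangle.\tag{7}$$

If $n_k>n_l$, condition 3 forces $y_k>y_l$. Then $r_k\ge r_l$, and so $\hat n_k\ge\hat n_l$. Thus $\langle n^\perp,\hat n^\perp\rangle\ge0$, and (6) gives
$$\|y\|\ge\|\hat y\|.\tag{8}$$

Put $\Sigma=sW+\beta\hat s\hat W$. By (6), $\sqrt\nu(W+\hat W)\|y\|\le\Sigma$. The right side of (7) therefore has absolute value at most $(1+2\beta)\Sigma\le\frac32sW+\frac38\hat s\hat W$. Also $\hat W>0$ by (5).

Let $\delta=\sqrt2\|(y,\hat y)\|$ be the common distance between two models. Using $M\ge2$, $s\le\hat s$ and (6), we obtain
$$sW\asymp\hat s\hat W>0,\qquad\hat W\lesssim W,\qquad\delta\lesssim s,\qquad s\|n^\perp\|+\beta\hat s\|\hat n^\perp\|\lesssim W\delta.\tag{9}$$
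From now on, $\theta=\theta^\dagger$ denotes this configuration.

**Step 3: Comparing first derivatives.** For a direction $v=(v_1,\dots,v_M)$, define
$$A_\pi=\sum_kn_{\pi(k)}\langle\nabla f_\pi(\theta_k),v_k\rangle,\qquad\hat A_{j,\pi}=\sum_k\hat n_{\pi(k)}\langle\nabla\hat f_{j,\pi}(\theta_k),v_k\rangle .$$
The differences $\theta_k-\theta_l$ span the space $\mathcal T=\{(0,0,\alpha y^\top,\alpha\hat y^\top):\alpha\in\mathbf 1^\perp\}$. Split $\bar v=\frac1M\sum_kv_k$ into $\bar v_\parallel\in\mathcal T$ and $\bar v_\perp\in\mathcal T^\perp$.

Each model is within $\delta$ of $\bar\theta=(s,0,0,0)$. The gradient $\nabla f_\pi(\bar\theta)$ has norm at most $Cs$ and $(Y,\hat Y)$-component $(-sS_\pi,0)$. The gradient $\nabla\hat f_{j,\pi}(\bar\theta)$ has norm at most $C\hat s$ and $(Y,\hat Y)$-component $-\beta\hat s(S_\pi,S_\pi)$. Write $n=\frac WM\mathbf 1+n^\perp$, and likewise for $\hat n$. Then (9) gives
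$$\big|A_\pi-W\langle\nabla f_\pi(\bar\theta),\bar v\rangle\big|\lesssim W\delta\|v\|,\qquad\big|\hat A_{j,\pi}-\hat W\langle\nabla\hat f_{j,\pi}(\bar\theta),\bar v\rangle\big|\lesssim W\delta\|v\|/\beta .$$

By (8), the $Y$-component of $\bar v_\parallel$ has norm at least $\|\bar v_\parallel\|/\sqrt2$. Put $\mathcal E=(s^2\|\bar v_\perp\|^2+\delta^2\|v\|^2)^{1/2}$. Lemma A.2 and (9) yield
$$(\mathbb EA_\pi^2)^{1/2}\ge cWs\|\bar v_\parallel\|-CW\mathcal E,\qquad|\hat A_{j,\pi}|\le C\beta Ws\|\bar v_\parallel\|+CW\mathcal E/\beta .$$
Now fix $\beta=M^{-O(1)}$ so that $C\beta\le c/2$. For all $j$ and $\pi$, we get
$$\hat A_{j,\pi}^2\le\mathbb EA_\pi^2+C_2W^2\mathcal E^2,\qquad C_2=M^{O(1)}.\tag{10}$$

**Step 4: Comparing second derivatives.** We claim that a single number $\Lambda\ge0$ satisfies
$$X\succeq\Lambda nn^\top-\frac{CW}{s^2}I,\qquad\hat X\succeq-\Lambda\hat n\hat n^\top-\frac{CW}{\hat s^2}I.\tag{11}$$

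Let $\xi,\hat\xi$ be the derivatives of $F,\hat F$ along $u=(\dot s,\dot y,\dot r)$. Then
$$\operatorname{mean}(\xi-\hat\xi)=(Ms+b\hat s)\dot s,\qquad\xi^\perp=-\dot sy-s\dot y,\qquad\hat\xi^\perp=\beta(\dot sr-\hat s\dot r).$$
Hence $\|u\|\lesssim\|\xi\|/s+\|\hat\xi\|/\hat s$, and $u\mapsto(\xi,\hat\xi)$ is injective. By stationarity, its image lies in the hyperplane $\langle n,\xi\rangle+\langle\hat n,\hat\xi\rangle=0$. Both spaces have dimension $2M-1$, so the image is the whole hyperplane.

The second-order condition gives $X[\xi]+\hat X[\hat\xi]\ge-CW\|u\|^2$. For a suitable $C$, the matrices $X_0=X+CWI/s^2$ and $\hat X_0=\hat X+CWI/\hat s^2$ therefore satisfy $X_0[\xi]+\hat X_0[\hat\xi]\ge0$ on that hyperplane.

Define $\Lambda_0=\inf\{X_0[\xi]:\langle n,\xi\rangle=1\}$. Taking $\hat\xi=-\hat F/\langle\hat n,\hat F\rangle$ and using (5) and (9), we find
$$-\Lambda_0\le\hat X_0[\hat\xi]\lesssim\frac1{\hat W\hat s^2}+\frac W{\hat W^2\hat s^2}\lesssim\frac1{Ws^2}.$$
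By homogeneity and continuity, $X_0\succeq\Lambda_0nn^\top$ and $\hat X_0\succeq-\Lambda_0\hat n\hat n^\top$. Since $\|n\|\le W$, (11) holds with $\Lambda=\max\{\Lambda_0,0\}$.

We have no upper bound on $\Lambda$. The error term in (10) must therefore be removed entirely, which is the purpose of the next step.

**Step 5: The clients of the first cluster.** Let $\gamma=\mu_0/8$ and $\Gamma=\max\{1,C_2d/\gamma^3\}$, where $d\le2M^2$ is the dimension of the construction. Independently of $\pi$ and of each other, draw:

- a mean-zero variable $Z\in\{\Gamma,-\gamma\}$, so that $\mathbb EZ^2=\Gamma\gamma$;
- a vector $\zeta_0$, uniform on an orthonormal basis of $\mathcal T^\perp$ and its negatives;
- vectors $\zeta_1,\dots,\zeta_M$, each uniform on an orthonormal basis of $\mathbb R^d$ and its negatives.

Put $h_k=Z(\theta_k+\gamma s\zeta_0+\gamma\delta\zeta_k)$. Prescribe value and gradient zero at the origin. At $\theta_k$, prescribe value $F_{\pi(k)}$ and gradient $\nabla f_\pi(\theta_k)+h_k$. If $\delta=0$, the models coincide and these prescriptions agree.

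The models have equal norms, and $s+\delta\le3\|\theta_k\|$. Consequently,
$$\langle h_k/Z,\theta_k-\theta_l\rangle\in[0,\delta^2],\qquad\langle h_k/Z,\theta_k\rangle\in[0,2\|\theta_k\|^2].$$
Since $Z\ge-\gamma$, the perturbation lowers each $\mathcal D(x,x')$ by at most $2\gamma\|x-x'\|^2$. Also $\|h_k-h_l\|\le2\Gamma\delta$ and $\|h_k\|\le2\Gamma\|\theta_k\|$. Lemma A.1 thus applies with $c_1=\mu_0/4$ and $C_1=M^{O(1)}$.

Each outcome of $(\pi,Z,\zeta)$ gives one client, whose weight is its probability divided by $K$. Every such risk has minimum zero at the origin.

Let $\xi$ now denote the vector in (2) for a random client of this cluster. Use $\mathbb Eh_k=0$, then Jensen's inequality in $\pi$, and finally (10):
$$\mathbb E\langle n,\xi\rangle^2\ge\mathbb EA_\pi^2+\frac{W^2}{M^2}\,\mathbb E\Big(\sum_k\langle h_k,v_k\rangle\Big)^2\ge\mathbb EA_\pi^2+\frac{\Gamma\gamma^3}{dM^2}W^2\mathcal E^2 .$$
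We may enlarge $\Gamma$ by the factor $M^2$ without affecting anything above. With this choice,
$$\mathbb E\langle n,\xi\rangle^2\ge\max_{j,\pi}\hat A_{j,\pi}^2.\tag{12}$$

**Step 6: The other clusters and the conclusion.** Apply Lemma A.1, with the same $c_1$ and $H$, to the data of $\hat f_{j,\pi}$ at $c_j^\star$ and at the models. Multiply each resulting function by $e^u$.

By Carathéodory's theorem, some finitely supported distribution of $u\in[0,U]$ gives the same mean gradient and Hessian of $a\mapsto\psi(e^ua)$ at $\hat F$ as $\varpi$ does. Use this distribution and a uniform $\pi$ to weight the clients of cluster $j$, with total mass $1/K$. To second order at $\theta^\dagger$, these clusters contribute to $K\Phi_\psi$ exactly as the rule $\hat\psi$ does, averaged over $(j,\pi)$.

We check the gradient of $K\Phi_\psi$ in $\theta_k$. The perturbations $h_k$ average to zero. The $x$-component is $\partial_s\Psi/M=0$, and the $z$-component vanishes because $\sum_jq_j=0$. By Lemma A.2, the remaining components are
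$$E_k\Big(\frac{W+\hat W}My-\frac{sn^\perp+\beta\hat s\hat n^\perp}{M-1}\Big),\qquad E_k\Big(\frac{W+\hat W}M\hat y-\frac{\beta\hat s\hat n^\perp}{M-1}\Big).$$
Both vanish by (6).

The prescribed gradients have norm at most $Cs$ in the first cluster and $C\hat s$ in the others. Combining (2), (11) and (12) gives
$$K\nabla^2\Phi_\psi[v]\ge\Big(\frac HM-C\Big)W\|v\|^2+\Lambda\Big(\mathbb E\langle n,\xi\rangle^2-\mathbb E\hat A_{j,\pi}^2\Big)\ge\Big(\frac HM-C\Big)W\|v\|^2 .$$
Here $C$ does not depend on $H$, so a large enough $H=M^{O(1)}$ proves (a).

All risks are $\mu_0/4$-strongly convex and $e^UH$-smooth, with $e^U=M^{O(1)}$. The center $c_2^\star$ is at distance at least $\hat s\ge\Delta$ from every model, which proves (b). Uniformity of $\pi$ proves (c). □

### A.3 Proof of Corollary 4.4

At $\theta^\dagger$, all $\Omega_k$ equal the same positive number. The drift $b(\theta)=(\nabla_{\theta_k}\Phi_\psi/\Omega_k)_k$ therefore has a positive definite Jacobian there. On a closed ball of some radius $r\le\Delta/2$ around $\theta^\dagger$, there are $c',C'>0$ with
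$$\langle b(\theta),\theta-\theta^\dagger\rangle\ge c'\|\theta-\theta^\dagger\|^2,\qquad\|b(\theta)\|\le C'\|\theta-\theta^\dagger\|.$$
The coefficients $\omega_{ik}/\Omega_k$ are bounded on this ball. For $\theta^t$ in the ball and $\eta_t\le\eta_0:=2c'/C'^2$, it follows that
$$\mathbb E\big[\|\theta^{t+1}-\theta^\dagger\|^2\mid\text{past}\big]\le\|\theta^t-\theta^\dagger\|^2+C_0\sigma^2\eta_t^2 .$$
Stop the process when it leaves the ball. Summing this inequality and applying Markov's inequality bounds the exit probability by the stated quantity. No configuration in the ball is correct, by Theorem 4.3(b). □

### A.4 Proof of Theorem 4.5

The logarithmic derivative of $\phi$ is
$$\lambda(x)=\tau\big[\varsigma(x)+B(1-x/h)_+^2\big],\qquad\varsigma(x)=\big(1+e^{\tau(x-h)}\big)^{-1}.$$
It is positive, decreasing and $C^1$, so $\psi$ is admissible. Assume $\tau\ge2d\kappa/h$. We repeatedly use $2\mu f_i\le\|\nabla f_i\|^2\le2Lf_i$.

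Let $\theta$ be a local minimum. Write $f_{ik}=f_i(\theta_k)$, $g_{ik}=\nabla f_i(\theta_k)$, $\lambda_{ik}=\lambda(f_{ik})$, and $W_i=p_i\prod_k\phi(f_{ik})$, so that $\omega_{ik}=W_i\lambda_{ik}$. Replacing each risk by its quadratic upper bound at each model majorizes $\Phi_\psi$, with equality at $\theta$. Hence, for every $v$,
$$\mathcal Q(v):=\sum_iW_i\Big[\sum_k\big(L\lambda_{ik}\|v_k\|^2+\lambda'(f_{ik})\langle g_{ik},v_k\rangle^2\big)+\Big(\sum_k\lambda_{ik}\langle g_{ik},v_k\rangle\Big)^2\Big]\ge0 .$$

Define $T_{ik}=W_i\big[dL\lambda_{ik}+(\lambda'(f_{ik})+2\lambda_{ik}^2)\|g_{ik}\|^2\big]$. Moving only model $k$ in a standard Gaussian direction shows that $\sum_iT_{ik}\ge0$. For $x\ge2h$, we have $\varsigma(x)\le1/6$, and so $\lambda'+2\lambda^2\le-\tau\lambda/2$. Therefore
$$f_{ik}\ge2h\quad\Longrightarrow\quad T_{ik}\le-\tfrac\tau4\omega_{ik}\|g_{ik}\|^2<0.\tag{13}$$

**Every model is attached to a cluster.** Call model $k$ *attached* to a cluster $\mathcal C$ if $f_{ik}\le2h$ for some $i\in\mathcal C$. By (13), every model is attached to some cluster. It is then within $\Delta/4$ of that center. Every client outside $\mathcal C$ has $\|g_{ik}\|\ge\mu\Delta/2$ and $2h\le f_{ik}\le LR^2$.

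For $i,i'\in\mathcal C$, integrating from $w_{i'}^\star$ gives $f_{i'k}\le f_{ik}+G\sqrt{2f_{i'k}/\mu}$. Since $BG^2\le\mu h/2$ and $B\ge100$,
$$\big|\sqrt{f_{ik}}-\sqrt{f_{i'k}}\big|\le\sqrt{h/B},\qquad f_{ik}\le3h\qquad(i,i'\in\mathcal C).\tag{14}$$
If every cluster has an attached model, (14) shows that $\theta$ is correct.

Suppose instead that some cluster has none. Its clients have $W_i\ge2^{-M}p_i$. For any model $k$, attached to $\mathcal C$, we obtain
$$A_k:=\sum_{i\notin\mathcal C}\omega_{ik}\|g_{ik}\|\ge2^{-M-2}\tau\mu\Delta\,e^{-\tau LR^2}\min_jP_j,\qquad\sum_{i\notin\mathcal C}T_{ik}\le-\frac{\tau\mu\Delta}8A_k.\tag{15}$$

**No model has a very small loss.** Suppose $f_{ik}\le h/4$ for some $i\in\mathcal C$. By (14), all clients of $\mathcal C$ have $f_{ik}\le h/2$, and hence $W_i\le p_ie^{-2\tau LR^2}$. Thus $\sum_{i\in\mathcal C}T_{ik}=O(\tau^2e^{-2\tau LR^2})$, with a constant depending only on the listed parameters. For large $\tau$, this and (15) contradict $\sum_iT_{ik}\ge0$. So $f_{ik}\in[h/4,3h]$ throughout $\mathcal C$.

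**The pulls within a cluster are nearly aligned.** Let $\bar g$ be one of the gradients $g_{ik}$, $i\in\mathcal C$. Then $BG^2\le\|\bar g\|^2\le6Lh$. With sums over $i\in\mathcal C$, put
$$z_k=\sum\omega_{ik},\qquad m_k=\sum\omega_{ik}g_{ik},\qquad V_k=\sum W_i\Big\|\lambda_{ik}g_{ik}-\frac{m_k}{\sum W_i}\Big\|^2 .$$
The definition of $G$ and stationarity give $0<z_k\|\bar g\|/2\le\|m_k\|\le A_k$.

By (14), $\sqrt{\lambda_{ik}/\tau}$ varies by at most $5$ over $\mathcal C$. With $\lambda_{\min}=\min_{i\in\mathcal C}\lambda_{ik}$, this gives $(\lambda_{ik}-\lambda_{\min})^2\le100\tau\lambda_{ik}$. Also $\lambda_{ik}G^2\le2\tau\|\bar g\|^2$. A weighted mean minimizes squared deviation, so
$$V_k\le\sum W_i\|\lambda_{ik}g_{ik}-\lambda_{\min}\bar g\|^2\le204\,\tau z_k\|\bar g\|^2 .$$
Using $dL\le\tau\|\bar g\|^2$, (15) and the value of $h$, we conclude that
$$N_k:=dLz_k+2V_k+\sum_{i\notin\mathcal C}T_{ik}\le\tau A_k\Big(818\sqrt{6Lh}-\frac{\mu\Delta}8\Big)<0 .$$

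**Two models cannot share a cluster.** Since $M\ge K$ and one cluster has no attached model, two models $k,l$ are attached to the same cluster $\mathcal C$. Couple standard Gaussians $\xi_k,\xi_l$ by an orthogonal map so that $v_k=\xi_k/\|m_k\|$ and $v_l=\xi_l/\|m_l\|$ satisfy $\langle m_k,v_k\rangle+\langle m_l,v_l\rangle=0$. Keep the other models fixed.

For $i\in\mathcal C$, this identity lets us subtract the weighted means from both terms of the last square in $\mathcal Q$. Using $(x+y)^2\le2x^2+2y^2$ and $\lambda'\le0$, we get
$$\mathbb E\,\mathcal Q(v)\le\frac{N_k}{\|m_k\|^2}+\frac{N_l}{\|m_l\|^2}<0 .$$
This contradicts local minimality. □

### A.5 Proof of Theorem 4.6

Put $h_0=h_1/(4\kappa)$. Smoothness, strong convexity and $\Delta\ge40\sqrt\kappa\,\epsilon$ give two facts:

- If $f_i(w)\le h_0$, every client in the cluster of $i$ has loss at most $h_1$ at $w$.
- If $f_i(w)\le h_1$, then $w$ is at distance less than $\Delta/4$ from the center of that cluster.

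(a) As a function of $a_k$, the rule is a constant plus $\gamma^k\prod_{l<k}\chi(a_l)\,u(a_k)$. Here $u(x)=-e^{-\tau x}-\gamma'\chi(x)$, with $0\le\gamma'\le2\gamma$ for $\gamma\le1/2$. Since $\chi'$ has compact support, a small $\gamma$ ensures
$$0<u'(x)\le\tau e^{-\tau x},\qquad u''(x)\le-\tfrac12\tau^2e^{-\tau x}.$$

At a local minimum, majorize the risks as in A.4 and move model $k$ in a standard Gaussian direction. Only open clients contribute to the expected second derivative. An open client with loss $x$ contributes a positive multiple of
$$dLu'(x)+u''(x)\|\nabla f_i(\theta_k)\|^2\le\tau e^{-\tau x}(dL-\tau\mu x),$$
which is negative for $x\ge h_0$.

So if model $k$ has an open client, it has one with loss below $h_0$. That client's whole cluster is closed to later models. After $K$ models no client remains open, and the second fact gives correctness.

(b) The map $w\mapsto w-\eta\nabla f_i(w)$ is $(1-\mu\eta)$-Lipschitz and moves $w_1^\star$ by at most $\eta LR$. All models therefore stay within $\bar R$ of $w_1^\star$, and all losses stay at most $2L\bar R^2$.

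Let $k\le K$. Suppose that, from some round on, the earlier models close exactly $k-1$ fixed clusters. The open set of model $k$ is then fixed, and its smallest loss contracts by the factor $1-\mu\eta$ in each round. It reaches $h_0$ within $\lceil\frac2{\mu\eta}\log\frac{40\kappa\bar R}\Delta\rceil$ rounds.

By the two facts, model $k$ then closes exactly one new cluster. The selected client still has loss at most $h_0$ after each step, so this cluster never changes. Induction on $k$ completes the proof. □
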